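# On the complexity of reducing the maximal inscribed ellipsoid problem to its centered version

Claude

*Autonomous unpublished manuscript*

Khachiyan and Todd asked whether the maximal inscribed ellipsoid problem reduces to its centered version. We study this question for reductions given by piecewise rational maps. There is an exact reduction to one centered problem of polynomial size with matrix data. However, in every exact one-call reduction valid for all $n$-dimensional polytopes, the map that builds the centered problem has exponential degree, size or number of sign tests. Reductions that have polynomial complexity per round and accept answers of inverse polynomial accuracy need $\Omega(\sqrt{n/\ln n})$ rounds of calls.

*Key words:* Maximal inscribed ellipsoid, minimal covering ellipsoid, reductions, algebraic complexity, lower bounds.

## 1. Introduction

Consider a bounded polyhedron

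$$Q=\{x\in\mathbb R^n\mid c_i^Tx\le 1,\ i=1,\dots,m\},\tag{1.1}$$

and let $E^*$ be its inscribed ellipsoid of largest volume. An ellipsoid $E\subseteq Q$ is *$\gamma$-maximal* if $\operatorname{vol}E\ge\gamma\operatorname{vol}E^*$. We compare two problems.

**Problem I.** Given (1.1) and $\gamma\in(0,1]$, compute a $\gamma$-maximal ellipsoid.

**Problem I$_0$.** Do the same when all the ellipsoids, including $E^*$, must be centered at the origin.

Khachiyan and Todd [11, Section 2] linked these to the corresponding Problems C and C$_0$ on ellipsoids covering a finite set:

$$\mathrm C\rightleftarrows \mathrm C_0\rightleftarrows \mathrm I_0\to \mathrm I.\tag{1.2}$$

Each arrow is given by rational formulas of polynomial degree, makes one call, and preserves $\gamma$. They left open whether there is a similar reduction $\mathrm I\to\mathrm I_0$. Their algorithm ElliP uses inscribed paraboloids instead. For fixed $\gamma<1$ it needs $O(\ln(n\ln R))$ of them, provided that $Q$ lies between the balls of radii $1$ and $R$ about the origin:

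$$B_1\subseteq Q\subseteq B_R.\tag{1.3}$$

The missing arrow matters because the centered problem has better algorithms. Khachiyan's bound for it [10] does not involve $R$, unlike Anstreicher's bound for Problem I [1], and it can be solved by a simple fixed point iteration [4]. The closest work on the question that we know is that of K. Sun [16]. He analyzes an iteration proposed in [11, Section 8] that solves one Problem C per step. He proves linear convergence at an instance-dependent rate, treats inexact subproblems, and credits X. A. Sun with an earlier unpublished convergence argument. We know of no earlier finite exact reduction $\mathrm I\to\mathrm I_0$, and of no lower bound for such reductions.

We build reductions from piecewise rational maps. Such a map has *complexity* $L$ if it has at most $L$ outputs, chooses its formula by at most $L$ polynomial sign tests, and uses only polynomials of degree at most $L$. The centered problems may have higher dimension than $Q$. For even $n\ge 6$ and $m=2n+1$ we prove the following.

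* Suppose that one exact call to I$_0$ solves Problem I exactly for all polytopes (1.1). Then the map that builds the call has complexity
$$L\ge 2^{\Omega(n)}.\tag{1.4}$$
This holds even if the answer is then processed by any bounded number of arithmetic operations, comparisons and real radicals.

* Suppose that the calls are answered only with accuracy $1-1/L$, and that the maps between rounds of calls have complexity $L$. Then finding even a $2^{-n}$-maximal ellipsoid under (1.3) with $R=32^n$ takes
$$\Omega\big(\sqrt{n/\ln L}\,\big)\tag{1.5}$$
rounds. For these polytopes, $O(\ln n)$ paraboloids suffice.

* An exact one-call reduction nevertheless exists, for all $n$ and $m$, with complexity $2^{m^{O(1)}}$. Its centered problem has size polynomial in $n$. The data of that problem are matrices, and turning them into linear inequalities takes Cholesky factorizations.

So, for each fixed $\gamma\in(0,1]$, no $\gamma$-preserving reduction of polynomial complexity reverses the last arrow of (1.2). These are not bounds on sequential running time; see Section 8. The construction behind the third result also shows that every real algebraic number is a ratio of two entries of the maximal ellipsoid of a centrally symmetric rational polytope.

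Section 2 defines the model, and Section 3 constructs the polytopes used in both lower bounds. Sections 4 and 5 prove (1.4) and (1.5). Section 6 encodes systems of quadratic equations as centered problems, and Section 7 applies this to Problem I. Section 8 lists limitations and questions.

## 2. Extremal ellipsoids and reductions

### 2.1. Optimality conditions

We represent the ellipsoid $\{x\mid (x-a)^TA^{-1}(x-a)\le1\}$ by the pair $(a,A)$. For a polytope with inequalities $g_i^Tx\le h_i$, put $\sigma_i=h_i-g_i^Ta$. The ellipsoid is inscribed if and only if $\sigma_i\ge0$ and $g_i^TAg_i\le\sigma_i^2$ for all $i$. By John's theorem and its converse [8, 2], it is then maximal if and only if there are $\lambda_i\ge0$ with

$$A^{-1}=\sum\lambda_ig_ig_i^T,\qquad \sum\lambda_i\sigma_ig_i=0,\qquad \lambda_i(\sigma_i^2-g_i^TAg_i)=0.\tag{2.1}$$

Every $\gamma$-maximal ellipsoid $E$ satisfies

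$$E\subseteq Q\subseteq (4n/\gamma)E,\tag{2.2}$$

where the dilation is about the center of $E$; see [17] and [11, (1.2)].

Write $\langle V,X\rangle=\operatorname{tr}VX$, and let $\|\cdot\|$ be the Euclidean or Frobenius norm. The *centered problem in matrix form* is

$$\ln\det X\to\max,\qquad X\succ0,\qquad \langle V_i,X\rangle\le1,\quad i=1,\dots,M.\tag{2.3}$$

Here the $V_i\succeq0$ have order $N$ and $\sum V_i\succ0$. Problem I$_0$ is the case $V_i=c_ic_i^T$. The unique solution $X^*$ is characterized by feasibility and

$$(X^*)^{-1}=\sum\lambda_iV_i,\qquad\lambda_i\ge0,\qquad\lambda_i(1-\langle V_i,X^*\rangle)=0.\tag{2.4}$$

A feasible $X$ is $\gamma$-maximal if $\det X\ge\gamma^2\det X^*$.

We let reductions call (2.3). The lower bounds therefore cover calls to I$_0$ and, by (1.2), to C and C$_0$. Conversely, (2.3) becomes an instance of I$_0$ once its data are factored.

**Lemma 2.1.** *Let $V_i=G_iG_i^T$, where each $G_i$ is $N\times r$ and $r$ is a power of $2$. Then $X^*\otimes I_r$ is the matrix of the maximal ellipsoid of a centrally symmetric polytope in $\mathbb R^{Nr}$ with $2Mr^2$ inequalities. Up to sign, their coefficients are entries of the $G_i$.*

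**Proof.** We use the standard averaging over Pauli matrices. Let $U$ range over the $r^2$ Kronecker products of $\log_2r$ factors taken from

$$\begin{pmatrix}1&0\\0&\pm1\end{pmatrix},\qquad\begin{pmatrix}0&\pm1\\1&0\end{pmatrix}.$$

These are signed permutation matrices, and they form an orthogonal basis of $\mathbb R^{r\times r}$. Let $v_{iU}$ list the entries of $G_iU$ row by row. Then

$$v_{iU}^T(X\otimes I_r)v_{iU}=\langle V_i,X\rangle,\qquad\sum_Uv_{iU}v_{iU}^T=rV_i\otimes I_r.$$

Hence $X^*\otimes I_r$ satisfies the optimality conditions for the polytope $|v_{iU}^Tx|\le1$, with multipliers $\lambda_i/r$. □

### 2.2. Reductions

Fix $n$ and $m$. An input is a list $c=(c_1,\dots,c_m)$ for which $Q$ is bounded. Redundant inequalities, including those with $c_i=0$, are allowed.

A *formula of degree $D$* is a map $(f_1/f_0,\dots,f_q/f_0)$, where the $f_i$ are real polynomials of degree at most $D$. Let $L\ge2$ be an integer. A *step of complexity $L$* is a map with $q\le L$ outputs, specified by:

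* at most $L$ polynomials of degree at most $L$, called *tests*;
* for each vector of signs ($-$, $0$ or $+$) that the tests take, a formula of degree at most $L$ whose denominator is nonzero on the inputs with that sign vector.

We do not charge for evaluating the polynomials, and formulas for different sign vectors may be unrelated. In a sequence of steps, each step may read the input and all earlier outputs.

We use the fact that $r$ polynomials of degree at most $D$ take $O(r^2D^2)$ sign vectors on $\mathbb R^2$ [3, Chapter 7]. The following count is in the manner of Mulmuley [14].

**Lemma 2.2.** *Suppose that the input to a sequence of $K$ steps of complexity $L$ is given by a formula of degree $2$ in two parameters, which range over some subset of $\mathbb R^2$. Then the final output, as a function of the parameters, is a single step of complexity $L^{O(K^2)}$.*

**Proof.** Call the list of sign vectors seen so far the *history*. For a fixed history of $i$ steps, all the data are given by one formula in the parameters, of degree $D_i\le2(L+1)^i$. After multiplication by an even power of its denominator, the next tests become polynomials of degree at most $2LD_i$ in the parameters. They take $O(L^4D_i^2)=L^{O(K)}$ sign vectors. So there are $L^{O(K^2)}$ histories in all. Take as tests the polynomials attached to all of them. Their signs determine the history, and hence the formula. □

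## 3. A family of polytopes

### 3.1. Construction

Let $k\ge0$. For $(w,z)\in\mathbb R\times\mathbb R^k$, with the convention $z_{k+1}=0$, consider the inequalities

$$r_i^\pm:=z_{i+1}+2^{k-i}w\mp z_i\ge0,\qquad i=1,\dots,k.\tag{3.1}$$

For $w=1$ they define a Klee–Minty cube [12]. Indeed, downward induction gives $|z_i|\le2^{k-i+1}-1$, so $r_i^++r_i^-\ge2$. Each vertex is obtained by setting one slack of every pair to zero. By the same induction, as the vertex varies, $z_1$ takes each value in

$$J=\{-2^k+1,\,-2^k+3,\,\dots,\,2^k-1\}$$

exactly once. For a parameter $s$, define the linear form

$$\ell_s(w,z)=s^2w-2sz_1+\sum_{i=1}^k(2^{k-i+1}z_{i+1}+4^{k-i}w).$$

A telescoping sum gives

$$\ell_s(1,z)=(s-z_1)^2+\sum_{i=1}^kr_i^+r_i^-.\tag{3.2}$$

The minimum of $\ell_s$ over the cube is attained at a vertex, so it equals $\operatorname{dist}(s,J)^2$. Parametric objectives with exponentially many optimal vertices go back to Murty [15]; for the Klee–Minty cube see [7].

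Let $Q(s,s')$ be the set of points $(w,z,w',z',x_1,x_2)$ such that both $(w,z)$ and $(w',z')$ satisfy (3.1), and

$$|x_1|+|x_2|\le w,\qquad|x_1|+2|x_2|\le w',\qquad\ell_s(w,z)+\ell_{s'}(w',z')\le1.\tag{3.3}$$

It has dimension $n=2k+4$ and is given by $m=4k+9=2n+1$ linear inequalities. Only the last one depends on the parameters.

Call $(s,s')$ *admissible* if $s,s'\in[-2^k,2^k]\setminus J$. In this case $Q(s,s')$ is bounded, and $w$ ranges over the whole interval

$$0\le w\le\operatorname{dist}(s,J)^{-2}.\tag{3.4}$$

Let $x^0$ be the point with $w=w'=2^{-n}$ and all other coordinates zero. For $|s|,|s'|\le2^k$, every inequality has slack at least $2^{-n}$ at $x^0$ and gradient of norm at most $2^n$. Thus $4^n(Q(s,s')-x^0)$ contains $B_1$. It has the form (1.1), with data $c(s,s')$ given by a formula of degree $2$ with rational coefficients. This is the input we give to a reduction, but we describe ellipsoids in the original coordinates.

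If $s$ and $s'$ are at distance at least $2^{-n}$ from $J$, then all coordinates on $Q(s,s')-x^0$ are at most $2^k4^n$ in absolute value. The input then satisfies (1.3) with $R=32^n$.

### 3.2. The limiting shape

At each point of $J\times J$ the polytope becomes unbounded. Its limiting shape depends on the direction of approach. Let $A_1,A_2$ denote the diagonal entries of $A$ that belong to $x_1,x_2$.

**Lemma 3.1.** *Let $j,j'\in J$ and $y>0$. As $t\downarrow0$, the ratio $A_1/A_2$ for the maximal ellipsoid of $Q(j+t,j'+yt)$ tends to $(1+4\nu)/(1+\nu)$, where $\nu>0$ satisfies*

$$\nu(12\nu^2+10\nu+1)-y^4(4\nu^2+10\nu+3)=0.\tag{3.5}$$

**Proof.** Let $r_1,\dots,r_k$ be the slacks that vanish at the vertex with $z_1=j$. In the linear coordinates $(w,r_1,\dots,r_k)$,

$$\ell_{j+t}=t^2w+\sum\alpha_i(t)r_i.$$

Differentiating (3.2) at that vertex shows that $\alpha_i(0)\ge2$. Each of the other $k$ slacks is a positive multiple of $w$ plus a linear form in $r$. The same holds for the primed variables, with $yt$ in place of $t$.

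Take as new coordinates

$$t^2w,\quad y^2t^2w',\quad\alpha_ir_i,\quad\alpha_i'r_i',\quad t^2x_1,\quad t^2x_2.$$

Call the first $n-2$ of them $e_1,\dots,e_{n-2}$, and call the last two $x_1,x_2$ again. The ratio $A_1/A_2$ is unchanged. Put $e_{n-1}=1-e_1-\dots-e_{n-2}$. The polytope is now

$$P=\{\,|x_1|+|x_2|\le e_1,\quad y^2(|x_1|+2|x_2|)\le e_2,\quad e_3,\dots,e_{n-1}\ge0\,\}$$

cut by $2k$ further inequalities. These remove only points of $P$ with $\min(e_1,e_2)=O(t^2)$. By compactness and uniqueness, its maximal ellipsoid converges to that of $P$.

We apply (2.1) to $P$. Since $P$ is invariant under sign changes of $x_1$ and $x_2$, the center has $x_1=x_2=0$. By averaging, we may take equal multipliers within each of the two groups of four inequalities. Let $\lambda_i$ be the total multiplier belonging to $e_i$, and let $\sigma_i>0$ be the value of $e_i$ at the center. Then $\sum\sigma_i=1$.

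The only linear relation among the gradients of the $e_i$ is that their sum vanishes. So the second condition in (2.1) says that $\lambda_i\sigma_i$ does not depend on $i$. The other two conditions give $\sum\lambda_i\sigma_i^2=n$. Hence $\lambda_i=n/\sigma_i$, and every inequality is tight.

On a displacement $(\xi,x_1,x_2)$, where $\xi_i$ is the change in $e_i$ and $\sum\xi_i=0$, the quadratic form $A^{-1}$ equals

$$\sum\lambda_i\xi_i^2+\lambda_1(1+\nu)x_1^2+\lambda_1(1+4\nu)x_2^2,\qquad\nu:=y^4\lambda_2/\lambda_1.$$

Thus $A_1/A_2=(1+4\nu)/(1+\nu)$. The maximum of $\xi_i^2$ over the ellipsoid is

$$\lambda_i^{-1}-\lambda_i^{-2}\Big/\sum_l\lambda_l^{-1}=\sigma_i(1-\sigma_i)/n.$$

Put $S=(1+\nu)^{-1}+(1+4\nu)^{-1}$. Then $A_1+A_2=S\sigma_1/n$ and $y^4(A_1+4A_2)=(2-S)\sigma_2/n$. Tightness of the two groups therefore reads

$$n\sigma_1=1-\sigma_1+S,\qquad n\sigma_2=1-\sigma_2+2-S.$$

So $\nu=y^4\sigma_1/\sigma_2=y^4(1+S)/(3-S)$, which is (3.5). □

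## 4. The complexity of exact reductions I → I$_0$

An *exact reduction* has two parts. The *encoder* is a sequence of steps that maps each input $c$ to an instance of (2.3). The *decoder* receives $c$ and $X^*$ and returns the pair $(a,A)$ of $E^*$. The decoder may be any finite computation tree that uses real constants, arithmetic operations, comparisons, and positive roots of any order of positive numbers.

**Theorem 1.** (a) *Let $n\ge6$ be even and $m=2n+1$. If an exact reduction is valid for all inputs and its encoder has $K$ steps of complexity $L$, then $K^2\ln L=\Omega(n)$. In particular, $L\ge2^{\Omega(n)}$ when $K=1$.*

(b) *For $n=4$ and $m=10$, no exact reduction valid for all inputs has an encoder consisting of one formula, whatever its degree and whatever $N$ and $M$ are.*

The proof shows that the encoder must branch or degenerate at every point of $J\times J$. We start with the fact that perturbing a centered problem creates no new irrationalities.

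**Lemma 4.1.** *Let $\mathbb K$ be a subfield of $\mathbb R$. Let the matrices $V_i(t)$ have entries in $\mathbb K(t)$, be regular at $0$, and form an instance of (2.3) for all small $t\ge0$. Suppose that $X^*(0)$ has entries in $\mathbb K$. Then, along some sequence $t\downarrow0$, $X^*(t)$ is given by a convergent power series with coefficients in $\mathbb K$.*

**Proof.** The feasible sets are uniformly bounded, and for each $\epsilon\in(0,1)$ the matrix $(1-\epsilon)X^*(0)$ is feasible for small $t$. By uniqueness, $X^*(t)\to X^*(0)$.

Choose a sequence $t\downarrow0$ along which the set of tight constraints is constant. Let $\rho$ be the rank over $\mathbb K(t)$ of their coefficient matrix. Among its $\rho\times\rho$ minors, choose one with the least order of vanishing at $0$. For small $t$ in the sequence, Cramer's rule turns the tight constraints into

$$X_B=b(t)+G(t)X_F,$$

where $X_B,X_F$ partition the independent entries of $X$. Up to sign, the entries of $G$ are $\rho\times\rho$ minors divided by the chosen one, so they are regular at $0$. Since $X^*(t)$ is bounded, $b$ is also regular at $0$.

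After this substitution, $X_F^*(t)$ is a stationary point of $\ln\det X$. By continuity, so is $X_F^*(0)$ at $t=0$, and the Hessian there is negative definite. The implicit function theorem gives a unique analytic branch of stationary points through it. The stationarity equations are rational over $\mathbb K$, and the initial point has coordinates in $\mathbb K$. Repeated differentiation therefore gives Taylor coefficients in $\mathbb K$. □

**Lemma 4.2.** *Let $(j,j')\in J\times J$. Suppose that one formula in $(s,s')$ gives an instance of (2.3) at all admissible points near $(j,j')$. Suppose also that its denominator and $\det\sum V_i$ are nonzero at $(j,j')$. Then no decoder computes the maximal ellipsoid of $Q(s,s')$ from $(s,s',X^*)$ at all these points.*

**Proof.** Suppose that some decoder does. Let $\mathbb F\subset\mathbb R$ be a countable real closed field containing its constants and the coefficients of the formula. Choose $y>0$ transcendental over $\mathbb F$, and put $(s,s')=(j+t,j'+yt)$.

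By continuity, the data at $t=0$ form an instance of (2.3). They do not depend on $y$ and lie in $\mathbb F$. By (2.4), uniqueness and Tarski's transfer principle, $X^*(0)$ has entries in $\mathbb F$. So Lemma 4.1 applies with $\mathbb K=\mathbb F(y)$.

Pass to a subsequence along which the decoder follows one path. Let $\mathbb K'\subset\mathbb R$ be the smallest extension of $\mathbb K$ closed under positive roots of positive numbers. The convergent Puiseux series in $t$ over $\mathbb K'$ form a field, and by the binomial series this field contains the positive roots of its positive elements. So, for small $t$ in the subsequence, every number the decoder computes is given by such a series. In particular, $\lim A_1/A_2\in\mathbb K'$. By Lemma 3.1, the cubic (3.5) has a root in $\mathbb K'$.

This cubic is irreducible over $\mathbb K$. Indeed, (3.5) expresses $y^4$ as a rational function of $\nu$ of degree $3$. A root in $\mathbb F(y)$ of degree $d$ would give $3d=4$. The cubic also has three real roots, because its leading coefficient is positive and its values at $-\frac12$ and $0$ are $\frac12+y^4$ and $-3y^4$.

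By the *casus irreducibilis*, an irreducible cubic over a subfield of $\mathbb R$ that has three real roots has no root expressible by real radicals [6, Section 8.6]. This is a contradiction. □

**Proof of Theorem 1.** (a) Restrict the encoder to the inputs $c(s,s')$ with $(s,s')$ admissible. By Lemma 2.2 it becomes one step of complexity $\Lambda=L^{O(K^2)}$, which uses $O(\Lambda^4)$ formulas.

For each formula $V_i=\tilde V_i/f_0$ that is used at some admissible point, the polynomial $f_0\det\sum\tilde V_i$ is nonzero and has degree $O(\Lambda^2)$. Let $\Theta$ be the product of these polynomials and of all tests that are not identically zero. Then $\Theta\ne0$ and $\deg\Theta=O(\Lambda^6)$.

If $\Theta(j,j')\neq0$ for some $(j,j')\in J\times J$, then the tests have constant signs near that point, and the formula used there contradicts Lemma 4.2. So $\Theta$ vanishes on $J\times J$. A nonzero polynomial that does so has degree at least $|J|=2^{n/2-2}$. This proves (a).

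(b) Take $k=0$, so that $J=\{0\}$, and add a tenth inequality $\tau(w+w')\le1$ to $Q(s,s')$. For $0<\tau<1$ the result is bounded even at $s=s'=0$. Hence the encoder's denominator and $\det\sum V_i$, evaluated at $s=s'=0$, are nonzero rational functions of $\tau$. Fix $\tau<0$ at which both are finite and nonzero. For this $\tau$ the tenth inequality is redundant, and Lemma 4.2 gives a contradiction. □

## 5. Bounding the number of approximate centered problems

A *reduction with $K$ rounds of complexity $L$* repeats the following $K\ge1$ times. A step of complexity $L$ outputs one or more instances of (2.3), and an oracle returns a $(1-1/L)$-maximal solution of each. A final step of complexity $L$ then outputs $(a,A)$. The output must be correct for every valid choice of answers. The inexact iteration of [16], stopped after $K$ steps, is an example.

**Theorem 2.** *Let $n\ge6$ be even and $m=2n+1$. Suppose that a reduction with $K$ rounds of complexity $L$ returns a $2^{-n}$-maximal ellipsoid for every input satisfying (1.3) with $R=32^n$. Then $K^2\ln L=\Omega(n)$.*

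We first show that one rational formula solves the centered problem approximately. The averaging device is familiar from universal portfolios [5] and simulated annealing [9].

**Lemma 5.1.** *For each positive integer $q$, there is a formula of degree $qN$ in $V_1,\dots,V_M$ that gives an $e^{-M/(2q)}$-maximal solution of every instance of (2.3).*

**Proof.** Put $W=\sum\lambda_iV_i$. Let $\mathbb E$ denote expectation for the density on $\lambda\in(0,\infty)^M$ proportional to

$$\varphi(\lambda)=(\det W)^q\exp\Big(-q\sum\lambda_i\Big).$$

Set $X=\mathbb E\,W^{-1}$. Both $\int\varphi$ and $\int\varphi W^{-1}$ are polynomials of degree at most $qN$ in the data, and $\int\varphi>0$.

We have $\partial\varphi/\partial\lambda_i=q(\langle V_i,W^{-1}\rangle-1)\varphi$. The integral of this derivative is at most $0$, because $\varphi$ vanishes at infinity and is nonnegative at $\lambda_i=0$. Hence $X$ is feasible.

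By homogeneity, $\sum\lambda_i$ has a gamma distribution with shape $qN+M$ and rate $q$. Its mean is $N+M/q$. Convexity of matrix inversion gives $X^{-1}\preceq\mathbb E\,W$. Therefore

$$\ln\frac{\det X^*}{\det X}\le\langle X^{-1},X^*\rangle-N\le\mathbb E\sum\lambda_i-N=\frac Mq.\qquad\square$$

**Proof of Theorem 2.** Answer every call by Lemma 5.1 with $q=L^2$. These answers are valid because $M\le L$. The whole computation is now a sequence of $2K+1$ steps of complexity $L^3$.

Run it on $c(s,0)$, where $s$ ranges over the $2^k$ disjoint segments $[j+2^{-n},j+1]$, $j\in J$. These inputs satisfy (1.3). Let $\alpha(s)$ be the diagonal entry belonging to $w$ of the output matrix $A$. The ellipsoid has width $2\sqrt{\alpha(s)}$ in the coordinate $w$, so (2.2) and (3.4) give

$$\frac{2^{-n}}{4n}\operatorname{dist}(s,J)^{-2}\le2\sqrt{\alpha(s)}\le\operatorname{dist}(s,J)^{-2}.$$

Since $2^n>8n$, we have $\alpha>1$ at the left end of each segment and $\alpha<1$ at its right end.

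By Lemma 2.2, $\alpha$ is a step of complexity $\Lambda=L^{O(K^2)}$. The tests that are not identically zero have at most $\Lambda^2$ roots in all. These cut the line into at most $\Lambda^2+1$ intervals, with one formula on each. A nonconstant formula takes the value $1$ at most $\Lambda$ times. Every segment contains either a root of a test or one of these points. Hence $2^k\le\Lambda^2+\Lambda(\Lambda^2+1)$, and the theorem follows. □

## 6. Quadratic equations as centered problems

We turn to the construction. The equations in the next theorem need not come from an optimization problem.

**Theorem 3.** *There is an absolute integer constant $C$ with the following property. Let $\varepsilon=(2p)^{-C}$ and*

$$F(z)=z-g+G(z),\qquad z\in\mathbb R^p,$$

*where $G$ is homogeneous quadratic and $\|G(z)\|\le\varepsilon\|z\|^2$. Suppose that $F(z^*)=0$ and $\|z^*\|\le\varepsilon$. Then polynomially many arithmetic operations on the coefficients of $F$ and on rational constants produce an instance of (2.3), with $N=18p^3$ and $M=O(p^4)$, in which each $z_i^*$ is the ratio of two prescribed entries of $X^*$.*

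Throughout this section $\|z\|,\|\zeta\|<1$. We write $d(z)=1-\|z\|^2$ and abbreviate

$$d=d(z),\qquad\bar d=d(\zeta),\qquad\delta=z-\zeta,\qquad\Delta f=f(z)-f(\zeta).$$

The proof rests on an identity.

**Lemma 6.1.** *For $F$ as in Theorem 3 there is a positive definite matrix $X(z)$ of order $N=18p^3$, rational in $z$, such that*

$$d\bar d\,\big(\langle X(\zeta)^{-1},X(z)\rangle-N\big)=48p^4\,\delta^T\Delta F.\tag{6.1}$$

**Proof.** For polynomials $x,y,w$ in $z$ and constants $\alpha,\beta>0$, define the block

$$[x,y,w;\alpha,\beta]=U\operatorname{diag}(\alpha/d,\,1,\,d/\beta)\,U^T,\qquad U=\begin{pmatrix}1&0&0\\x&1&0\\w&y&1\end{pmatrix}.$$

The entries of $U(\zeta)^{-1}U(z)$ below the diagonal are $\Delta x$, $\Delta y$ and $\Delta w-y(\zeta)\Delta x$. So such a block contributes

$$(\Delta d)^2+\alpha\bar d(\Delta x)^2+\beta d(\Delta y)^2+\alpha\beta\big(\Delta w-y(\zeta)\Delta x\big)^2\tag{6.2}$$

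to the left side of (6.1). We choose blocks for which the terms of degree four cancel.

Let $I_{ij}$ denote the entries of the identity matrix. The forms $q_{ij}=z_iz_j-I_{ij}\|z\|^2/(2p)$ span all quadratic forms, since $z_iz_j=q_{ij}+I_{ij}\sum_lq_{ll}/p$. We can therefore write

$$G=\tfrac23\sum_{i,j}q_{ij}e_{ij},\qquad e_{ij}\in\mathbb R^p,\quad\|e_{ij}\|=O(\varepsilon).$$

For large $C$, completing squares gives, by rational operations,

$$\|\delta\|^2-2\sum_{i,j}(e_{ij}^T\delta)^2=\sum_{i=1}^p\alpha_i(f_i^T\delta)^2,\qquad\tfrac12\le\alpha_i\le1,\quad\|f_i\|^2\le2.\tag{6.3}$$

Put $b=4p^2$, $b'=b^2-2pb$ and $h_{ij}=e_{ij}^Tz+I_{ij}d/(4p)$. Let $X(z)$ be block diagonal with the following blocks:

1. $[z_i,z_j,z_iz_j+h_{ij};b,b]$ and $[z_i,-z_j,h_{ij};b,b]$, for all $i,j$;
2. $[z_i,0,0;b',1]$ and $[0,z_i,0;1,b']$, for all $i$;
3. $[0,0,f_i^Tz;b^2\alpha_i,1]$, for all $i$;
4. enough copies of $[0,0,0;1,1]$ to make $6p^3$ blocks in all.

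We sum (6.2) over the blocks. The first terms give $6p^3(\Delta d)^2$. The second and third terms give

$$(2pb+b')(d+\bar d)\|\delta\|^2=b^2(d+\bar d)\|\delta\|^2.$$

The last terms vanish for blocks of types 2 and 4. For type 3 they give $b^2$ times (6.3). For type 1 they give $b^2$ times

$$\begin{aligned}
&\sum_{i,j}\big[(z_i\delta_j+\Delta h_{ij})^2+(\zeta_j\delta_i+\Delta h_{ij})^2\big]\\
&\quad=(2-d-\bar d)\|\delta\|^2+2\sum_{i,j}\Delta h_{ij}\,\Delta(z_iz_j)+2\sum_{i,j}(\Delta h_{ij})^2\\
&\quad=(2-d-\bar d)\|\delta\|^2-\frac3{8p}(\Delta d)^2+2\sum_{i,j}(e_{ij}^T\delta)\Delta q_{ij}+2\sum_{i,j}(e_{ij}^T\delta)^2.
\end{aligned}$$

Here we used $z_i\delta_j+\zeta_j\delta_i=\Delta(z_iz_j)$ and $\sum_i\Delta(z_i^2)=-\Delta d$. Since $3b^2/(8p)=6p^3$, the total is

$$b^2\Big(3\|\delta\|^2+2\sum_{i,j}(e_{ij}^T\delta)\Delta q_{ij}\Big)=3b^2\,\delta^T\Delta F.\qquad\square$$

**Proof of Theorem 3.** The block $[z_i,0,0;b',1]$ has entries $b'/d$ and $b'z_i/d$, whose ratio is $z_i$. So it suffices to construct an instance whose solution is $X(z^*)$.

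These entries also give constant symmetric matrices $Z_0,\dots,Z_p$ with $\langle Z_0,X(z)\rangle=1/d$ and $\langle Z_i,X(z)\rangle=z_i/d$. Define

$$P(\zeta)=d(\zeta)X(\zeta)^{-1}+48p^4\sum_{i=1}^pF_i(\zeta)(Z_i-\zeta_iZ_0).$$

The rows of $U^{-1}$ have degrees at most $0$, $1$ and $2$. Hence $P$ is a polynomial of degree at most $4$. By (6.1),

$$\langle P(\zeta),X(z)\rangle=Nd(\zeta)+48p^4\,\delta^TF(z)/d(z).$$

At $z=z^*$ the last term vanishes for every $\zeta$. Expand $P=\sum P_\mu\zeta^\mu$ and $d=\sum d_\mu\zeta^\mu$ in monomials. Comparing coefficients gives

$$\langle P_\mu,X(z^*)\rangle=Nd_\mu\qquad\text{for all }\mu.\tag{6.4}$$

The $P_\mu$ are computed from $F$ without knowing $z^*$. Their norms are at most $(2p)^{O(1)}$, with an exponent independent of $C$. The least eigenvalue of $X(0)^{-1}$ is at least $(2p)^{-O(1)}$. Since $\|g\|\le2\varepsilon$, the same holds for $P_0=X(0)^{-1}-48p^4\sum g_iZ_i$ when $C$ is large.

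So there is $\rho=(2p)^{-C_1}$, with a positive integer $C_1$ independent of $C$, for which all the matrices

$$\frac{P_0}N\qquad\text{and}\qquad\frac{P_0\pm\rho P_\mu}{N(1\pm\rho d_\mu)},\quad1\le|\mu|\le4,$$

are positive definite. Take them as the $V_i$. By (6.4), every constraint holds with equality at $X(z^*)$.

Finally, put $\theta_\mu=|(z^*)^\mu|/\rho$ for $1\le|\mu|\le4$. For large $C$ we have $\sum\theta_\mu\le1$. Since $F(z^*)=0$, a suitable choice of signs gives

$$d(z^*)X(z^*)^{-1}=P(z^*)=\Big(1-\sum\theta_\mu\Big)P_0+\sum\theta_\mu(P_0\pm\rho P_\mu).$$

Thus (2.4) holds and $X^*=X(z^*)$. □

**Remark.** Let $\Phi:\mathbb R^p\to\mathbb R^p$ be any quadratic map with a zero $u^*$. Suppose that $\Phi'(0)^{-1}$ has operator norm at most $\kappa$, and that the quadratic part of $\Phi(u)$ has norm at most $\kappa\|u\|^2$. Put $\sigma=\varepsilon/\kappa^2$. Theorem 3 applies to $F(z)=\sigma^{-1}\Phi'(0)^{-1}\Phi(\sigma z)$ whenever

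$$\|u^*\|\le\varepsilon^2/\kappa^2.\tag{6.5}$$

This gives a universality statement in the spirit of Mnëv's theorem on configurations [13].

**Corollary.** *Every real algebraic number $\alpha$ is the ratio of two entries of the matrix of the maximal ellipsoid of some centrally symmetric polytope with rational data.*

**Proof.** Let $f$ be the minimal polynomial of $\alpha$, of degree $p$, and let $r$ be rational. The numbers $u_i=(\alpha-r)^i$ solve

$$f(r)+\sum_{i=1}^pf^{(i)}(r)u_i/i!=0,\qquad u_i-u_1u_{i-1}=0\quad(i=2,\dots,p).$$

Since $f'(\alpha)\neq0$, one integer $\kappa$ serves for all $r$ near $\alpha$, and (6.5) holds when $r$ is close enough. We obtain a rational instance of (2.3) in which, after renumbering, $X^*_{21}/X^*_{11}=(\alpha-r)/\sigma$. Replacing the coordinate $x_2$ by $\sigma x_2+rx_1$ makes this ratio $\alpha$. By completing squares and using the four-square theorem, we can write $V_i=G_iG_i^T$ with $G_i$ rational. Pad with zero columns and apply Lemma 2.1. □

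## 7. An exact reduction I → I$_0$

**Theorem 4.** *For all $m>n\ge1$ there is an exact reduction of Problem I to one instance of (2.3), valid for all inputs, with $N=O(n^6)$ and $M=O(n^8)$. Its encoder and its decoder are single steps of complexity $2^{m^{O(1)}}$.*

**Proof.** Suppose first that we know which inequalities touch $E^*=(a^*,A^*)$, and that

$$\|a^*\|+\|A^*-I\|\le\eta,\tag{7.1}$$

where $\eta=(2n)^{-C_2}$ for a large absolute constant $C_2$.

In terms of $Y=A-aa^T-I$, the touching conditions $c_i^TAc_i=(1-c_i^Ta)^2$ are linear:

$$2c_i^Ta+c_i^TYc_i=1-\|c_i\|^2.\tag{7.2}$$

They define an affine space of pairs $(a,Y)$. Let $\mathcal L$ be its direction space, $\Pi$ the orthogonal projector onto $\mathcal L$, and $\pi$ the point of the affine space nearest to the origin. Once a basis of the equations (7.2) is chosen, $\Pi$ and $\pi$ are rational in the data.

By (2.1), the maximal ellipsoid satisfies

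$$(2A^{-1}a,\,A^{-1})=\sum\lambda_i(2c_i,\,c_ic_i^T),$$

and this pair is orthogonal to $\mathcal L$. Put $A=I+H$ and $A^{-1}=I+H'$. We obtain a solution of norm $O(\eta)$ of the quadratic system

$$\begin{aligned}
\Pi(2a+2H'a,\ I+H')+(\mathrm{id}-\Pi)(a,\ H-aa^T)-\pi&=0,\\
H+H'+\tfrac12(HH'+H'H)&=0.
\end{aligned}\tag{7.3}$$

The system has $p=n(n+2)$ unknowns $(a,H,H')$, with $H$ and $H'$ symmetric, and equally many equations. Its quadratic part has norm $O(1)$.

We claim that the inverse of its linear part has operator norm $O(1)$. Eliminating $H'$ leaves the operator $\Pi D+\mathrm{id}-\Pi$, where $D(h,Y)=(2h,-Y)$. This operator is block triangular with respect to $\mathcal L\oplus\mathcal L^\perp$. So it suffices to show that $D$ is uniformly negative definite on $\mathcal L$. The estimate that follows appears in dual form in [16, Lemma 7].

Let $(h,Y)\in\mathcal L$ and $\tilde Y=Y+h(a^*)^T+a^*h^T$. For a touching inequality,

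$$c_i^T\tilde Yc_i=-2\sigma_ic_i^Th,\qquad\sigma_i^2=c_i^TA^*c_i>0.$$

The Cauchy–Schwarz inequality gives $4(c_i^Th)^2\le c_i^T\tilde Y(A^*)^{-1}\tilde Yc_i$. Summing with the weights $\lambda_i$ yields

$$4h^T(A^*)^{-1}h\le\operatorname{tr}\big[((A^*)^{-1}\tilde Y)^2\big].$$

By (7.1), this implies $3\|h\|^2\le\|Y\|^2$. Hence

$$2\|h\|^2-\|Y\|^2\le-\tfrac14(\|h\|^2+\|Y\|^2),$$

which proves the claim. No general position assumption was used. For large $C_2$, condition (6.5) holds, and Theorem 3 gives an instance of the stated size from whose solution $(a^*,A^*)$ is recovered rationally.

It remains to remove the initial assumptions. Choose $n+1$ vertices of $Q$ that span a simplex of largest volume, and map them affinely to the origin and the unit vectors. Then $Q$ contains the standard simplex and, by maximality, lies in $[-1,1]^n$. By (2.2), the semiaxes of $E^*$ lie between $(2n)^{-O(1)}$ and $\sqrt n$. So a fixed grid of $2^{O(n^2\ln 2n)}$ invertible affine maps contains one that brings $E^*$ into the position (7.1). The origin is then interior, and we rescale the inequalities to the form (1.1).

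A *guess* consists of $n+1$ sets of $n$ inequalities, a map from the grid, and two nested sets of inequalities. Call it *correct* if:

* the $n+1$ sets, read as equations, are nonsingular and determine affinely independent points;
* (7.1) holds after the two changes of coordinates;
* the nested sets are the set of touching inequalities and a basis of (7.2).

There are $2^{m^{O(1)}}$ guesses, and every input has a correct one. By (2.1), correctness of a guess is an existential condition on $c$ in which the number of variables, the number of polynomials and their degrees are all $m^{O(1)}$. Quantifier elimination [3, Chapter 14] expresses such a condition through the signs of $2^{m^{O(1)}}$ polynomials in $c$ of degree $2^{m^{O(1)}}$.

Take all these polynomials as tests, and for each sign vector use the first correct guess. For a fixed correct guess, the construction above and the return to the original coordinates take $m^{O(1)}$ arithmetic operations, with no division by zero. They are therefore formulas of degree $2^{m^{O(1)}}$. □

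By Lemma 2.1 and (1.2), Cholesky factorizations turn this into an exact reduction to one instance of I$_0$, C$_0$ or C of size polynomial in $n$. The call cannot be omitted: Lemma 4.2, applied to a constant instance, shows that no decoder solves Problem I alone.

## 8. Concluding remarks and questions

(1) For even $n\ge6$ and $m=2n+1$, Theorems 1 and 4 place the least complexity of a one-step exact encoder between $2^{\Omega(n)}$ and $2^{n^{O(1)}}$. The reduction of Theorem 4 is not an efficient algorithm, since its tests identify the touching facets. Can the dimension $N$ be lowered to $O(n)$? Can the square roots needed for Lemma 2.1 be avoided?

(2) Our lower bounds concern reductions with few successive steps, such as those in (1.2). They do not exclude a long sequential computation. Indeed, the point of $J$ nearest to $s$ can be found by $k$ successive comparisons.

(3) Theorem 1 uses polytopes with arbitrarily large $R$, and it allows only one call. Is there an exact reduction of polynomial complexity when $R=O(n)$, or when a bounded number of successive exact calls is allowed?

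(4) The square root in (1.5) comes from the growth of degrees in Lemma 2.2. Are $\Omega(n/\ln L)$ rounds necessary?
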